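# Convergence and Non-Convergence of the Iterative Linear Expansion of Thresholds for ℓ₁-based Restoration

Claude

*Autonomous unpublished manuscript*

***Abstract*—The iterative linear expansion of thresholds (*i*-LET) of Pan and Blu minimizes an ℓ₁-regularized least-squares criterion over successive small subspaces. Their convergence theorem is finite-dimensional, gives no rate, and needs a unique minimizer for the iterates to converge. We work in ℓ₂, with any bounded operator and any step-size. For exact minimization over the span of the generalized gradient and the last $m$ iterates, we determine when uniqueness can be dropped. The iterates converge linearly if $m=1$, and reach a minimizer in finitely many steps if $m=\infty$. For every finite $m\ge2$, they oscillate forever on a suitable problem, from a suitable pair of starting vectors. Linear convergence is restored, for all bases, if exact minimization is replaced by a bounded number of suitably initialized, unsaturated reweighted least-squares iterations. We also prove an $O(1/n)$ bound on the objective error of exact *i*-LET that is independent of the bases and of the starting point, and whose constant is asymptotically optimal for every step-size.**

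***Index Terms*—Sparsity, thresholding, linear expansion of thresholds (LET), subspace minimization, non-unique minimizers, iterative reweighted least squares (IRLS).**

## I. INTRODUCTION

### A. Problem Description

Consider the restoration of an image $\mathbf{Wc}$ from noisy measurements $\mathbf y$ of $\mathbf{Ac}$, where $\mathbf A=\mathbf{HW}$ combines a distortion $\mathbf H$ and a synthesis operator $\mathbf W$. Sparse coefficients are obtained by minimizing

$$J(\mathbf c)=J_0(\mathbf c)+\lambda\|\mathbf c\|_1,\qquad J_0(\mathbf c)=\|\mathbf y-\mathbf{Ac}\|^2,\qquad\lambda>0.\tag{1}$$

Here $\mathbf c$ belongs to $\mathbb R^D$ or to $\ell_2$, $\mathbf A$ is a bounded operator into a real Hilbert space, and $\|\cdot\|$ is the Hilbert norm. Since $J$ is convex, coercive and lower semicontinuous, its set of minimizers $\mathcal X$ is nonempty. We denote the minimum by $J^\star$, and any element of $\mathcal X$ by $\mathbf c^\star$. With a redundant transform, $\mathcal X$ need not be a single point.

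Fix $\tau>0$, set $\gamma=\tau/2$, and let $\theta_t$ be the soft-threshold at level $t$. The iterative shrinkage thresholding (IST) map and the *generalized gradient* are

$$\mathbf T(\mathbf c)=\theta_{\lambda\gamma}\big(\mathbf c-\gamma\nabla J_0(\mathbf c)\big),\qquad\overline\nabla_\tau J(\mathbf c)=\big(\mathbf c-\mathbf T(\mathbf c)\big)/\gamma .$$

The latter vanishes exactly on $\mathcal X$ [3]. The *i*-LET algorithm [1] computes

$$\mathbf c^{(n+1)}\in\arg\min_{\mathbf c\in V_n}J(\mathbf c),\tag{2}$$

where $V_n$ is spanned by finitely many vectors (the LET basis), among them $\mathbf c^{(n)}$ and $\overline\nabla_\tau J(\mathbf c^{(n)})$. If a minimizer is reached, the algorithm stops and we regard the sequence as constant from then on.

Pan and Blu proved [1, Theorem 2] that, in $\mathbb R^D$, every limit point of (2) lies in $\mathcal X$, so that the iterates converge when the minimizer is unique. We ask what happens without uniqueness, what happens in infinite dimension, and how fast the criterion decreases.

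### B. Approaches to solve the problem

For $\tau<2/\|\mathbf A\|^2$, IST converges strongly in $\ell_2$ [2], [3]. Its convergence is linear, as shown under additional hypotheses by Bredies and Lorenz [4], and without them by Garrigos, Rosasco and Villa [5]. The tools are the identification of a finite set of active coefficients [5], [6] and error bounds [7]–[9]. Larger steps are possible with a line search between $\mathbf c$ and $\mathbf T(\mathbf c)$ [8], [10]. FISTA [11] and OptISTA [12] reach the rate $O(1/n^2)$ by evaluating gradients at extrapolated points.

These results on the iterates use Fejér monotonicity, or a bound on the step length in terms of the decrease of $J$. Neither is built into a subspace method such as SESOP [13] or (2), which can travel far along a direction in which $J$ is nearly flat. Bolte and Pauwels [14] showed that even gradient descent with exact line search can have non-convergent iterates on a smooth convex function.

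### C. Proposed approach

Our main result, Theorem 3, decides for every $m$ whether uniqueness can be dropped for the bases of [1] made of the generalized gradient and $m$ past iterates. For $m=1$, we show that $\mathbf A$ is eventually bounded below on $V_n$, uniformly in $n$. For finite $m\ge2$, we construct a trajectory whose memory keeps alive an oscillation in the kernel of $\mathbf A$. We prescribe the inner products first and recover the problem afterwards, as in performance estimation [15]. Cyclic trajectories with geometric decay are used in [16] to bound the speed of smooth subspace methods.

For the criterion itself, we use the fact that $V_n$ is a *linear* space, so that every iterate is optimally scaled. This idea comes from greedy approximation [17], [18] and conditional gradient methods [19], [20]. Applied to the generalized gradient, it gives the optimal constant for every $\tau$.

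### D. Organization of the paper

Section II collects two tools. Section III states the results and compares them with the literature, and Section IV concludes. The longer proofs are in Appendix A.

## II. BASIC INGREDIENTS

### A. The generalized gradient

Let $J(\mathbf c)<\infty$, and write $\mathbf G=\overline\nabla_\tau J(\mathbf c)$ and $\mathbf u=\mathbf T(\mathbf c)$. The function $\Lambda(\mathbf x)=\langle\nabla J_0(\mathbf c),\mathbf x\rangle+\lambda\|\mathbf x\|_1$ is convex and positively homogeneous, and

$$J(\mathbf x)=J(\mathbf c)+\Lambda(\mathbf x)-\Lambda(\mathbf c)+\|\mathbf A(\mathbf x-\mathbf c)\|^2.\tag{3}$$

Note that $\Lambda(\mathbf c)$ is the derivative of $t\mapsto J(t\mathbf c)$ at $t=1$. Hence $\Lambda(\mathbf c)=0$ when $\mathbf c=\mathbf c^{(n)}$ is given by (2) and $n\ge1$.

*Lemma 1:* We have $\Lambda(\mathbf x)\ge\langle\mathbf G,\mathbf x\rangle$ for all $\mathbf x$, with equality at $\mathbf u$. With $b=\Lambda(\mathbf c)-\langle\mathbf G,\mathbf c\rangle\ge0$,

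$$\Lambda(\mathbf c-t\mathbf G)\le\Lambda(\mathbf c)-t\big(\|\mathbf G\|^2+b/\gamma\big),\qquad0\le t\le\gamma.\tag{4}$$

*Proof:* The point $\mathbf u$ minimizes $\gamma\Lambda(\mathbf x)+\frac12\|\mathbf x-\mathbf c\|^2$, so $\mathbf G\in\partial\Lambda(\mathbf u)$. Homogeneity gives the first assertion. It follows that (4) is an equality at $t=\gamma$, and convexity gives the other values of $t$. ■

### B. Geometry of the minimizers

All minimizers share the same $\mathbf{Ac}^\star$, hence the same $\mathbf p=-\nabla J_0(\mathbf c^\star)$, and $|p_i|\le\lambda$. Setting $\mathbf r=\mathbf A(\mathbf c-\mathbf c^\star)$, we have

$$J(\mathbf c)-J^\star=\|\mathbf r\|^2+S(\mathbf c),\qquad S(\mathbf c)=\lambda\|\mathbf c\|_1-\langle\mathbf p,\mathbf c\rangle\ge0.\tag{5}$$

Since $\mathbf p\in\ell_2$, the set $E=\{i:|p_i|=\lambda\}$ is finite. The zero set of $S$ is the cone $\mathcal C$ of vectors supported in $E$ with $p_ic_i\ge0$.

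*Lemma 2 (a known type of error bound, see [5], [9]):* There are $\omega,K>0$ such that, for all $\mathbf c$,

$$S(\mathbf c)\ge\omega\operatorname{dist}(\mathbf c,\mathcal C),\qquad\operatorname{dist}(\mathbf c,\mathcal X)\le K\big(\|\mathbf r\|+S(\mathbf c)\big).$$

*Proof:* The first bound holds with $\omega=\lambda-\sup_{i\notin E}|p_i|>0$, an empty supremum being $0$. Hoffman's lemma [21] states that, in finite dimension, the distance to the solution set of a feasible finite system of linear inequalities is at most a constant times the violation of the system. As $\mathcal X=\{\mathbf v\in\mathcal C:\mathbf{Av}=\mathbf{Ac}^\star\}$, this gives $\operatorname{dist}(\mathbf v,\mathcal X)\le K_0\|\mathbf A(\mathbf v-\mathbf c^\star)\|$ on $\mathcal C$. Apply it to the projection of $\mathbf c$ on $\mathcal C$ and use the first bound. ■

## III. ITERATIVE LET RESTORATION

### A. Selection of *i*-LET bases

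We say that *i*-LET has *memory* $m\in\{1,2,\dots,\infty\}$ when

$$V_n=\operatorname{span}\Big(\overline\nabla_\tau J(\mathbf c^{(n)}),\ \ \mathbf c^{(k)}:\ \max(n-m+1,-1)\le k\le n\Big).$$

As usual for multistep methods, two starting vectors $\mathbf c^{(-1)},\mathbf c^{(0)}$ are supplied, and they may coincide. Memory $1$ is the IST-like basis of [1]. Memories $2$ and $3$ are the bases called "prev. 2" and "prev. 3" there. Throughout, we write

$$\varepsilon_n=J(\mathbf c^{(n)})-J^\star,\qquad1/s=\max\big(2/\tau,\|\mathbf A\|^2\big).$$

### B. Convergence of the criterion

We begin with two trial points that every LET basis can represent.

*Lemma 3:* Let $0<\varepsilon=J(\mathbf c)-J^\star\le\bar\varepsilon<\infty$.

1) The point $\mathbf v=\mathbf c-\frac s2\mathbf G$ satisfies $J(\mathbf v)\le J(\mathbf c)-\frac s4\|\mathbf G\|^2$ and $J(\mathbf v)-J^\star\le q\varepsilon$, where $q<1$ depends only on $\mathbf A,\mathbf y,\lambda,\tau,\bar\varepsilon$.
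2) If $\Lambda(\mathbf c)=0$, then $\mathbf c^\star\ne\mathbf 0$, and some multiple $\mathbf x$ of $\mathbf c-s\mathbf G$ satisfies
$$J(\mathbf x)-J^\star\le\frac{\varepsilon}{1+s\varepsilon/\|\mathbf c^\star\|^2}.$$

*Proof:* See Appendix A-A. ■

*Theorem 1:* For any $\tau>0$, any starting point, any LET bases and any $\mathbf c^\star\in\mathcal X$, the iteration (2) satisfies

$$J(\mathbf c^{(n)})-J^\star\le\max\Big(\frac2\tau,\|\mathbf A\|^2\Big)\frac{\|\mathbf c^\star\|^2}{n},\qquad n\ge1.\tag{6}$$

Moreover, there is $q<1$, depending only on $\mathbf A,\mathbf y,\lambda,\tau$, such that $\varepsilon_{n+1}\le q\varepsilon_n$ for $n\ge1$ and $\operatorname{dist}(\mathbf c^{(n)},\mathcal X)=O(q^{n/2})$.

*Proof:* Since $\mathbf 0\in V_0$, (5) gives $\varepsilon_1\le\|\mathbf{Ac}^\star\|^2\le\|\mathbf c^\star\|^2/s$. By part 2) of Lemma 3, $1/\varepsilon_{n+1}\ge1/\varepsilon_n+s/\|\mathbf c^\star\|^2$ for $n\ge1$, as long as $\varepsilon_{n+1}>0$. This proves (6). The rest follows from part 1) with $\bar\varepsilon=\|\mathbf{Ac}^\star\|^2$, and from (5) and Lemma 2. ■

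Theorem 1 contains [1, Theorem 2]. The bound (6) improves with $\tau$ up to the stability limit of IST, and does not deteriorate beyond it. Both regimes are sharp.

*Theorem 2:* Fix $\tau,L>0$. Let $W_n$ be the supremum of $\varepsilon_n/\|\mathbf c^\star\|^2$ for *i*-LET with memory $1$, over all starting points and all finite-dimensional problems (1) with $\|\mathbf A\|^2\le L$ and a unique minimizer $\mathbf c^\star\ne\mathbf 0$. Then

$$\lim_{n\to\infty}nW_n=\max(2/\tau,L).$$

*Proof:* See Appendix A-E. ■

### C. Convergence of the iterates

Approaching $\mathcal X$ does not imply settling at one of its points. Whether this happens depends on the memory.

*Theorem 3:* Let $\tau>0$, and consider the exact iteration (2) with memory $m$.

1) If $m=1$, then for every problem (1) and every starting point, the iterates converge in norm to a minimizer $\mathbf c^{(\infty)}$. Moreover, $\|\mathbf c^{(n)}-\mathbf c^{(\infty)}\|=O(q^{n/2})$, with $q$ as in Theorem 1.
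2) If $m=\infty$, then for every problem (1) and all starting vectors, a minimizer is reached in finitely many iterations, even in $\ell_2$.
3) If $2\le m<\infty$, there are a finite-dimensional problem (1) and starting vectors $\mathbf c^{(-1)},\mathbf c^{(0)}$ for which every subproblem (2) has exactly one solution, and the iterates do not converge.

*Proof:* See Appendices A-B and A-D. ■

### D. Convergence with IRLS inner iterations

In [1], the subproblem (2) is solved approximately by a few IRLS iterations, and convergence of this variant is expected but not proved. An *unsaturated IRLS iteration* maps $\mathbf v\in V_n$ to the minimizer of

$$M_{\mathbf v}(\mathbf x)=J_0(\mathbf x)+\frac\lambda2\sum_{i:\,v_i\ne0}\Big(\frac{x_i^2}{|v_i|}+|v_i|\Big)$$

over the subspace of those $\mathbf x\in V_n$ that vanish wherever $\mathbf v$ does and make the sum finite.

*Theorem 4:* Let $\tau>0$, $J(\mathbf c^{(0)})<\infty$ and $N\in\mathbb N$, and let the LET bases be arbitrary. Suppose that $\mathbf c^{(n+1)}$ is obtained by at most $N$ unsaturated IRLS iterations, started at $\mathbf c^{(n)}-\frac s2\overline\nabla_\tau J(\mathbf c^{(n)})$. Then $\mathbf c^{(n)}$ converges linearly in norm to a minimizer of $J$.

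*Proof:* On its subspace, $M_{\mathbf v}$ is a quadratic majorizer of $J$ that is exact at $\mathbf v$. Since $|v_i|\le J(\mathbf v)/\lambda$, its minimizer $\mathbf v'$ satisfies

$$J(\mathbf v)-J(\mathbf v')\ge M_{\mathbf v}(\mathbf v)-M_{\mathbf v}(\mathbf v')\ge\frac{\lambda^2}{2J(\mathbf v)}\|\mathbf v-\mathbf v'\|^2.$$

Part 1) of Lemma 3, with $\bar\varepsilon=\varepsilon_0$, then gives $\varepsilon_n\le q^n\varepsilon_0$. It also bounds the initial move by $\sqrt{s\varepsilon_n}$, while each inner move is at most $\sqrt{2J(\mathbf c^{(0)})\varepsilon_n}/\lambda$. Hence $\|\mathbf c^{(n+1)}-\mathbf c^{(n)}\|=O(q^{n/2})$. The limit is a minimizer by lower semicontinuity. ■

These statements relate to earlier ones as follows.

- The closest result on the iterates is [5], which proves linear convergence in $\ell_2$ without uniqueness for IST with $\tau<2/\|\mathbf A\|^2$. Part 1) of Theorem 3 reaches this conclusion for every $\tau$ and with unrestricted coefficients, which the bounded line searches of [8], [10] do not cover. Part 3) shows that one more past iterate can destroy it.
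- The linear decrease of $\varepsilon_n$ follows the usual error-bound argument [7]–[9], and we claim no novelty for that technique. By part 3) of Theorem 3, it does not suffice for convergence of the iterates.
- The classical $O(1/n)$ bound for IST [11] involves $\|\mathbf c^{(0)}-\mathbf c^\star\|$ and restricts $\tau$, whereas (6) does neither. We do not claim that (2) is faster than the accelerated methods [11], [12].

## IV. CONCLUSION

For exact *i*-LET with memory $m$, the uniqueness hypothesis can be removed, for all problems and all starting vectors, if and only if $m=1$ or $m=\infty$. With a bounded number of IRLS iterations, initialized as in Theorem 4, it can be removed for every basis. Finite dimension is not needed, and the worst-case constant of the exact scheme is $\max(2/\tau,\|\mathbf A\|^2)$.

Our oscillating example has $\mathbf c^{(-1)}\ne\mathbf c^{(0)}$ and a large value of $\tau\|\mathbf A\|^2$, and we have not determined whether these features are necessary. Without uniqueness, convergence of the iterates under exact minimization with the preconditioned bases of [1] also remains open.

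## APPENDIX A: PROOFS AND DERIVATIONS

### A. Proof of Lemma 3

1) Since $s\le\gamma$ and $s\|\mathbf A\|^2\le1$, (3) and (4) give

$$J(\mathbf c)-J(\mathbf v)\ge\tfrac s2\big(\tfrac12\|\mathbf G\|^2+b/\gamma\big).$$

Let $\bar{\mathbf c}$ be the projection of $\mathbf c$ on $\mathcal X$. By Lemma 2, $\|\mathbf c-\bar{\mathbf c}\|^2\le K'\varepsilon$ with $K'=2K^2\max(1,\bar\varepsilon)$. By (3) and Lemma 1,

$$\varepsilon\le\Lambda(\mathbf c)-\Lambda(\bar{\mathbf c})\le b+\langle\mathbf G,\mathbf c-\bar{\mathbf c}\rangle\le b+\tfrac12K'\|\mathbf G\|^2+\tfrac12\varepsilon .$$

Therefore we may take $q=1-s/(4\max(\gamma,K'))$.

2) Taking $\mathbf x=\mathbf c^\star$ in (3) gives

$$-\langle\mathbf G,\mathbf c^\star\rangle\ge-\Lambda(\mathbf c^\star)=\varepsilon+\|\mathbf r\|^2>0.$$

Thus $\mathbf c^\star\ne\mathbf 0$, and $\mathbf G=-\kappa\mathbf c^\star+\mathbf G_\perp$ with $\mathbf G_\perp\perp\mathbf c^\star$ and $\kappa\|\mathbf c^\star\|^2\ge\varepsilon+\|\mathbf r\|^2$.

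Put $\alpha=1/(1+s\kappa)$ and $\mathbf x=\alpha(\mathbf c-s\mathbf G)$. Then

$$\mathbf c-\mathbf x=\alpha s\kappa\,(\mathbf c-\mathbf c^\star)+\alpha\,(s\mathbf G_\perp),$$

and the weights $\alpha s\kappa$ and $\alpha$ sum to one. Convexity of $\|\mathbf A\cdot\|^2$ gives the first bound below, and (4) gives the second:

$$\|\mathbf A(\mathbf x-\mathbf c)\|^2\le\alpha s\big(\kappa\|\mathbf r\|^2+\|\mathbf G_\perp\|^2\big),\qquad\Lambda(\mathbf x)\le-\alpha s\big(\kappa^2\|\mathbf c^\star\|^2+\|\mathbf G_\perp\|^2\big).$$

The terms in $\mathbf G_\perp$ cancel in (3), leaving $J(\mathbf x)-J(\mathbf c)\le-\alpha s\kappa\varepsilon$. So $J(\mathbf x)-J^\star\le\varepsilon/(1+s\kappa)$, and $\kappa\ge\varepsilon/\|\mathbf c^\star\|^2$. ■

### B. Proof of Theorem 3, parts 1) and 2)

We may assume that no iterate is a minimizer. Then $\mathbf{Ac}^\star\ne\mathbf 0$, because $\varepsilon_1\le\|\mathbf{Ac}^\star\|^2$. Let $\mathbf r_n,\mathbf G_n,\mathbf u_n,S_n$ be the quantities of Section II at $\mathbf c^{(n)}$. Put $d_n=\operatorname{dist}(\mathbf c^{(n)},\mathcal X)$ and $\boldsymbol\xi_n=\mathbf G_n-2\mathbf A^{\rm T}\mathbf r_n$. Since $\Lambda(\mathbf x)=2\langle\mathbf r_n,\mathbf{Ax}\rangle+S(\mathbf x)$, Lemma 1 reads

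$$\langle\boldsymbol\xi_n,\mathbf x\rangle\le S(\mathbf x)\ \text{ for all }\mathbf x,\qquad\langle\boldsymbol\xi_n,\mathbf u_n\rangle=S(\mathbf u_n).$$

In particular $\langle\boldsymbol\xi_n,\cdot\rangle\le0$ on $\mathcal C$, so that

$$\langle\boldsymbol\xi_n,\mathbf x\rangle\le\|\boldsymbol\xi_n\|\operatorname{dist}(\mathbf x,\mathcal C)\quad\text{for all }\mathbf x.\tag{7}$$

The map $\overline\nabla_\tau J$ is Lipschitz and vanishes on $\mathcal X$. Hence $\mathbf r_n,\mathbf G_n,\boldsymbol\xi_n$ are $O(d_n)$, and tend to zero by Theorem 1. Once $\|\boldsymbol\xi_n\|<\omega$, (7) at $\mathbf u_n$ and Lemma 2 force

$$\mathbf u_n\in\mathcal C,\qquad\langle\boldsymbol\xi_n,\mathbf u_n\rangle=0.\tag{8}$$

*Part 2).* For $n\ge1$, the span of $\mathbf c^{(-1)},\dots,\mathbf c^{(n)}$ lies in $V_{n-1}$. It does not contain $\mathbf c^{(n+1)}$, since $\varepsilon_{n+1}<\varepsilon_n$. So $V_n$ is spanned by $\mathbf c^{(-1)},\dots,\mathbf c^{(n+1)}$, and $V_n\subset V_{n+1}$.

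Moreover $\mathbf u_n\in V_n\setminus V_{n-1}$, for otherwise Lemma 3 would give a point of $V_{n-1}$ better than $\mathbf c^{(n)}$. By (8), the dimension of $V_n\cap\mathbb R^E$ then increases at every large $n$. This is impossible because $E$ is finite, so some iterate is a minimizer.

*Part 1).* We take $n$ large and proceed in three steps.

*Step 1: $S_n$ is negligible.* For $t\in[0,1]$, the point $(1-t)\mathbf c^{(n+1)}+t\mathbf u_n$ lies in $V_n$. By (5), (8) and the convexity of $S$,

$$\|\mathbf r_{n+1}\|^2+S_{n+1}\le\|(1-t)\mathbf r_{n+1}+t\mathbf A(\mathbf u_n-\mathbf c^\star)\|^2+(1-t)S_{n+1}.$$

Differentiating at $t=0$ gives $S_{n+1}\le2\|\mathbf r_{n+1}\|\,\|\mathbf r_n-\gamma\mathbf{AG}_n\|$. Thus $\mathbf r_n\neq\mathbf 0$ and $S_n=o(\|\mathbf r_n\|)$. By Lemma 2, $d_n$, $\|\mathbf G_n\|$ and $\|\boldsymbol\xi_n\|$ are all $O(\|\mathbf r_n\|)$.

*Step 2: $\mathbf r_n$ separates the two basis vectors.* Let $\bar{\mathbf c}$ be the projection of $\mathbf c^{(n)}$ on $\mathcal X$. By (8), $\langle\boldsymbol\xi_n,\mathbf c^{(n)}\rangle=\gamma\langle\boldsymbol\xi_n,\mathbf G_n\rangle$. Also $\langle\boldsymbol\xi_n,\bar{\mathbf c}\rangle\le0$. Therefore

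$$2\|\mathbf r_n\|^2=\langle\mathbf G_n-\boldsymbol\xi_n,\mathbf c^{(n)}-\bar{\mathbf c}\rangle\le\|\mathbf G_n\|\big(d_n+\gamma\|\boldsymbol\xi_n\|\big),$$

so $\|\mathbf G_n\|$ and $\|\mathbf r_n\|$ are of the same order. By (7) and Lemma 2, $\gamma\langle\boldsymbol\xi_n,\mathbf G_n\rangle\le\|\boldsymbol\xi_n\|S_n/\omega=o(\|\mathbf r_n\|^2)$. Hence, for a constant $\kappa>0$,

$$\langle\mathbf r_n,\mathbf{AG}_n\rangle=\tfrac12\big(\|\mathbf G_n\|^2-\langle\boldsymbol\xi_n,\mathbf G_n\rangle\big)\ge\kappa\|\mathbf r_n\|\|\mathbf G_n\|.$$

In contrast, $\Lambda(\mathbf c^{(n)})=0$ gives $\langle\mathbf r_n,\mathbf{Ac}^{(n)}\rangle=-S_n/2=o(\|\mathbf r_n\|)$.

*Step 3: $\mathbf A$ is bounded below on $V_n$.* Write $\mathbf v\in V_n$ as $\alpha\mathbf c^{(n)}+\beta\mathbf G_n/\|\mathbf G_n\|$. Step 2 and the triangle inequality give, respectively,

$$\|\mathbf{Av}\|\ge\kappa|\beta|-o(1)|\alpha|,\qquad\|\mathbf{Av}\|\ge\|\mathbf{Ac}^{(n)}\||\alpha|-\|\mathbf A\||\beta|.$$

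Since $\mathbf{Ac}^{(n)}\to\mathbf{Ac}^\star\ne\mathbf 0$, we get $|\alpha|+|\beta|=O(\|\mathbf{Av}\|)$. The iterates are bounded, so $\|\mathbf v\|\le K_1\|\mathbf{Av}\|$ on $V_n$, with $K_1$ independent of $n$.

Finally, the convex function $J-\|\mathbf A(\cdot-\mathbf c^{(n+1)})\|^2$ has the same directional derivatives at $\mathbf c^{(n+1)}$ as $J$, so this point also minimizes it on $V_n$. Thus $\|\mathbf A(\mathbf c^{(n)}-\mathbf c^{(n+1)})\|^2\le\varepsilon_n-\varepsilon_{n+1}$, and

$$\|\mathbf c^{(n+1)}-\mathbf c^{(n)}\|\le K_1\sqrt{\varepsilon_n}=O(q^{n/2}).$$

Summing these bounds proves the claim. ■

### C. A family of test problems

Let $\mathbf Q\succeq0$ be a matrix, and let $\mathbf c^\star,\boldsymbol\pi\ge\mathbf 0$ satisfy $\langle\boldsymbol\pi,\mathbf c^\star\rangle=0$. Assume that $\boldsymbol\pi$ and the all-ones vector $\mathbf 1$ lie in the range of $\mathbf Q$. Put

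$$\varphi(\mathbf c)=(\mathbf c-\mathbf c^\star)^{\rm T}\mathbf Q(\mathbf c-\mathbf c^\star)+\langle\boldsymbol\pi,\mathbf c\rangle.$$

Take $\mathbf A=\mathbf Q^{1/2}$, and $\mathbf y$ such that $2\mathbf A(\mathbf y-\mathbf{Ac}^\star)=\lambda\mathbf 1-\boldsymbol\pi$. Expanding (1) gives

$$J(\mathbf c)-J(\mathbf c^\star)=\varphi(\mathbf c)+2\lambda\sum_i\max(-c_i,0).$$

So $\mathbf c^\star$ is a minimizer when $2\lambda\ge\|\boldsymbol\pi\|_\infty$. We also have:

- **(P1)** $\mathbf T(\mathbf c)=(\mathbf c-\gamma\nabla\varphi(\mathbf c))_+$, provided that no entry of $\mathbf c-\gamma\nabla\varphi(\mathbf c)$ is below $-\lambda\tau$.
- **(P2)** A vector $\mathbf c\ge\mathbf 0$ in a subspace $V$ minimizes $J$ on $V$ if $\nabla\varphi(\mathbf c)-\mathbf t\perp V$ for some $\mathbf t$ with entries in $[0,2\lambda]$ that is supported on the zeros of $\mathbf c$.

Each trajectory below, together with its multipliers $\mathbf t$, is bounded and independent of $\lambda$. The conditions involving $\lambda$ are met by choosing it large at the end.

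### D. Proof of Theorem 3, part 3)

We construct vectors $\mathbf w_n$ such that $\mathbf c^{(n)}$ is a multiple of $\mathbf w_n$, and $\mathbf T(\mathbf c^{(n)})$ is a combination of $\mathbf w_{n-1},\mathbf w_n,\mathbf w_{n+1}$.

*Step 1: a recurrence.* For a sequence $f$, let

$$(Uf)(k)=U_{k,k-1}f(k-1)+U_{k,k}f(k)+U_{k,k+1}f(k+1).$$

The coefficients, some weights $a_k$ depending on a parameter $\eta\ge0$, and the ratios $\beta_k=U_{k,k-1}/(16U_{k,k+1})$ are as follows.

| $k \bmod 3$ | $U_{k,k-1}$ | $U_{k,k}$ | $U_{k,k+1}$ | row sum | $a_k$ | $\beta_k$ |
|---|---|---|---|---|---|---|
| 0 | $-1/3$ | $3/4$ | $1/12$ | $1/2$ | $3$ | $-1/4$ |
| 1 | $1/3$ | $-5/12$ | $1/3$ | $1/4$ | $\eta$ | $1/16$ |
| 2 | $1024$ | $-259$ | $1$ | $766$ | $\eta$ | $64$ |

The sequence $4^k$ is fixed by $U$, and $\beta_0\beta_1\beta_2=-1$. Choose a multiple $P\ge m+4$ of $3$. On $P$-periodic sequences, we regard $U$ as a matrix indexed modulo $P$.

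*Step 2: sequences that the threshold truncates.* For each $k$ modulo $P$, define a periodic sequence $g_k$ by $g_k(j)=1+a_jU_{k,j}$ for $j\ne k$, with $g_k(k)$ determined by $(Ug_k)(k)=0$. Put $\rho_k=g_k(k)+a_k(1-U_{k,k})$. We claim that, for small $\eta$,

$$\begin{gathered}g_k>0,\qquad(Ug_k)(j)>0\ \ (j\ne k),\qquad1<\rho_k<4,\\U_{k-1,k-1}(1-\rho_k/4)+U_{k-1,k-2}(1-\rho_k/16)>0.\end{gathered}\tag{9}$$

By continuity, it suffices to check this at $\eta=0$ for $k=0,1,2$. The entries different from $1$ are then

$$g_0(0)=\tfrac13,\quad g_1(0)=2,\quad g_1(1)=\tfrac{12}5,\quad g_2(2)=\tfrac{1028}{259},\quad g_2(3)=4,$$

and $(\rho_0,\rho_1,\rho_2)=(\frac{13}{12},\frac{12}5,\frac{1028}{259})$. For $j\ne k$, the value $(Ug_k)(j)$ is at least the row sum, except for $(Ug_0)(1)=\frac1{36}$ and $(Ug_0)(-1)=766-\frac23$. The last expression in (9) exceeds $700$ for $k=0$, equals $\frac1{60}$ for $k=1$, and exceeds $\frac15$ for $k=2$. We fix $\eta>0$ for which (9) holds.

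*Step 3: sequences that stop the subspace search.* For each $n$ modulo $P$, let $n'$ be the multiple of $3$ in $\{n+1,n+2,n+3\}$. Define a periodic sequence $f_n$ by

$$f_n(k)=1-\rho_n4^{k-n}\quad(n'-P<k<n),\qquad f_n(n)=0,$$

and by positive values at $n+1,\dots,n'$, to be chosen so that $Uf_n>0$.

For $n'-P+2\le k\le n-2$, we have $(Uf_n)(k)\ge\frac14-\frac{\rho_n}{16}>0$. For $k=n-1$, positivity is the last inequality of (9). Since $U_{k,k+1}>0$, taking $f_n(n+1),\dots,f_n(n')$ successively large handles $k=n,\dots,n'-1$. Since $U_{n',n'}>0$ and $U_{n'+1,n'}>0$, enlarging $f_n(n')$ handles the two remaining indices $n'$ and $n'+1$.

For $l=1,\dots,m$, obtain $f_{n,l}$ from $f_n$ by adding $\epsilon>0$ at the index $n-l$, with $\epsilon$ so small that $Uf_{n,l}>0$. Restricted to the indices $n-1,\dots,n-m$, the sequences $f_{n,l}$ form a basis of $\mathbb R^m$, and $\sum_lf_n(n-l)f_{n,l}$ is a positive multiple of $f_n$. Hence

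$$\big(1-\rho_n4^{-j}\big)_{j=1}^m\ \text{ is interior to the cone generated by the vectors }\big(f_{n,l}(n-j)\big)_{j=1}^m.\tag{10}$$

*Step 4: the operator.* View periodic sequences as vectors of $\mathbb R^P$. For small $\delta>0$, the matrix

$$\operatorname{diag}(a)-\delta^2\sum_kg_kg_k^{\rm T}-\delta^2\sum_{n,l}f_{n,l}f_{n,l}^{\rm T}$$

is positive definite. Write it as $2\sum_{i=1}^Pz_iz_i^{\rm T}$. Our problem has one coordinate for each sequence in two groups:

- *Group I:* the sequences $\delta g_k$ and $\delta f_{n,l}$;
- *Group II:* the sequences $z_i$ and $-z_i$, and two zero sequences.

Let $\mathbf e_k$ be the vector of the values of all these sequences at $k$. Then $\mathbf e_0,\dots,\mathbf e_{P-1}$ are orthogonal, with $\|\mathbf e_k\|^2=a_k$.

Let $\mathbf c^\star$ be the unit vector that vanishes on Group I and is a positive constant on Group II. Let $\boldsymbol\nu$ equal $(1,-1)/\sqrt2$ on the last two coordinates and vanish elsewhere. These two vectors are orthogonal to each other and to every $\mathbf e_k$.

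Let $\boldsymbol\mu_k$ equal $1/\delta$ at the coordinate of $\delta g_k$ and vanish elsewhere. Set

$$\mathbf h_k=\mathbf e_k-(U\mathbf e)(k)+\boldsymbol\mu_k,\qquad R_{kj}=\langle\mathbf h_k,\mathbf e_j\rangle.$$

By Step 2, $R_{kk}=\rho_k$, and $R_{kj}=g_k(j)-a_jU_{k,j}=1$ for $j\ne k$. As $\rho_k>1$, the matrix $R$ is symmetric positive definite. Define

$$\tau\mathbf Q=\sum_{k,j}(R^{-1})_{kj}\,\mathbf h_k\mathbf h_j^{\rm T}+\boldsymbol\Pi,$$

where $\boldsymbol\Pi$ projects on the orthogonal complement of $\operatorname{span}(\boldsymbol\nu,\mathbf e_0,\dots,\mathbf e_{P-1})$. The $\mathbf h_k$ are orthogonal to $\mathbf c^\star$ and $\boldsymbol\nu$, so

$$\mathbf Q\succeq0,\qquad\tau\mathbf Q\mathbf e_k=\mathbf h_k,\qquad\tau\mathbf Q\mathbf c^\star=\mathbf c^\star,\qquad\ker\mathbf Q=\mathbb R\boldsymbol\nu.$$

Since $\mathbf 1\perp\boldsymbol\nu$, Appendix A-C applies with $\boldsymbol\pi=\mathbf 0$.

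*Step 5: the trajectory.* For a large constant $B$, put $X_k=B4^k$ for $k\le0$, and continue by

$$(UX)(k)=X_k+\rho_k/X_k,\qquad k\ge0.$$

In terms of $x_k=4^{-k}X_k$, this is

$$x_{k+1}-x_k=\beta_k(x_k-x_{k-1})+\frac{\rho_k16^{-k}}{4U_{k,k+1}\,x_k}.$$

The products $\beta_{j+1}\cdots\beta_k$ change sign when $k$ increases by $3$, so their partial sums over $k$ are uniformly bounded. Variation of constants and induction give $|x_k-B|\le1$ for all $k$, if $B$ is large.

For the same reason, the equation $\psi_{k+1}-\psi_k=\beta_k(\psi_k-\psi_{k-1})$ has a nonconstant $6$-periodic solution. Fix one with $|\psi_k|$ at most half the positive entry of $\mathbf c^\star$. Then $Y_k=B4^k\psi_k$ satisfies $UY=Y$. Define

$$\mathbf w_k=X_k\mathbf c^\star+Y_k\boldsymbol\nu+\mathbf e_k,\qquad\sigma_k=(X_k+\rho_k/X_k)^{-1},\qquad\mathbf c^{(k)}=\sigma_k\mathbf w_k.$$

For large $B$, we have $\mathbf c^{(k)}\ge\mathbf 0$ for all $k\ge-1$. Moreover $\langle\mathbf c^{(k)},\boldsymbol\nu\rangle=\psi_k(1+O(1/B))$, uniformly in $k\ge-1$. Hence $\mathbf c^{(k)}$ does not converge.

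*Step 6: this is the run of i-LET.* For $n\ge0$,

$$\mathbf c^{(n)}-\gamma\nabla\varphi(\mathbf c^{(n)})=\mathbf c^\star+\sigma_n\big(Y_n\boldsymbol\nu+(U\mathbf e)(n)-\boldsymbol\mu_n\big).$$

On Group II this vector is positive for large $B$. On Group I, $(U\mathbf e)(n)$ is nonnegative and vanishes on the support of $\boldsymbol\mu_n$. So the positive part simply removes $\boldsymbol\mu_n$. Since $1/\sigma_n=(UX)(n)$, (P1) gives

$$\mathbf T(\mathbf c^{(n)})=\sigma_n\big(U_{n,n-1}\mathbf w_{n-1}+U_{n,n}\mathbf w_n+U_{n,n+1}\mathbf w_{n+1}\big).$$

As $m\ge2$ and $U_{n,n+1}\ne0$, it follows that

$$\mathbf c^{(n)}\in V_{n-1}\subset\operatorname{span}(\mathbf w_{n-m},\dots,\mathbf w_n),\qquad n\ge1.$$

Next, using $\sigma_nX_n-1=-\sigma_n\rho_n/X_n$,

$$\gamma\langle\nabla\varphi(\mathbf c^{(n)}),\mathbf w_{n-j}\rangle=\sigma_n\big(R_{n,n-j}-\rho_nX_{n-j}/X_n\big).$$

This vanishes for $j=0$, and equals $\sigma_n\big(1-\rho_n4^{-j}+O(1/B)\big)$ for $1\le j\le m$. Recall that $f_{n,l}(n)=0$, and that only $P$ cones occur in (10). So, for large $B$, there are uniformly bounded $t_{n,l}\ge0$ with

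$$\langle\nabla\varphi(\mathbf c^{(n)}),\mathbf w_{n-j}\rangle=\sum_lt_{n,l}\,\delta f_{n,l}(n-j),\qquad0\le j\le m.$$

Place $t_{n,l}$ at the coordinate of $\delta f_{n,l}$, where $\mathbf c^{(n)}$ vanishes. By (P2), $\mathbf c^{(n)}$ minimizes $J$ on $V_{n-1}$.

Any other minimizer on $V_{n-1}$ differs from it by an element of $\ker\mathbf A=\mathbb R\boldsymbol\nu$. But $\boldsymbol\nu\notin V_{n-1}$, since $\mathbf e_{n-m},\dots,\mathbf e_n$ are independent. So the minimizer is unique. ■

### E. Proof of Theorem 2

The upper bound is (6). For the lower bound, we give two families of problems of the form of Appendix A-C, each valid for every $\tau$. In both, $\mathbf Q\succ0$, $\|\mathbf c^\star\|=1$, and $\|\mathbf Q\|\to1$ as a parameter $\delta\to0$. The horizon $n$ is fixed before $\delta$.

*1) The constant $\|\mathbf A\|^2$.* Let $\mathbf c=(\mathbf x,z)\in\mathbb R^2\times\mathbb R$, $\zeta=\delta z$, $\mathbf a=(1,1)/\sqrt2$ and $\mathbf c^\star=(\mathbf a,0)$. Take

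$$\varphi=\|\mathbf r\|^2+\tfrac38\zeta+\delta^2\zeta^2,\qquad\mathbf r=\mathbf x+(\zeta-1)\mathbf a.$$

In the variables $(\mathbf x,\zeta)$, the gradient direction is $(2\mathbf r,\delta^2\partial_\zeta\varphi)$. We first set $\delta=0$ in these formulas, and minimize $\varphi$ repeatedly over the plane spanned by the current point and this direction.

Let $\mathbf b_k$ be the two coordinate vectors of $\mathbb R^2$, taken alternately. Put $\kappa_0=\frac14$ and $\kappa_{k+1}=\kappa_k(1-\kappa_k)$. We claim that

$$\mathbf r_k=-\kappa_k\mathbf b_k/\sqrt2,\qquad\mathbf c^{(k)}>\mathbf 0,\qquad\langle\nabla\varphi(\mathbf c^{(k)}),\mathbf c^{(k)}\rangle=0.$$

This holds for $k=0$ if we start from $\zeta=\frac12$ and $\mathbf x=\mathbf a/2+\mathbf r_0$. Given it for $k$, there is $t>0$ such that $(1-\kappa_{k+1})\mathbf c^{(k)}+t(\mathbf b_k,0)$ has residual $\mathbf r_{k+1}=-\kappa_{k+1}\mathbf b_{k+1}/\sqrt2$. At this point the derivative of $\varphi$ along $(\mathbf b_k,0)$ is zero. Its derivative along $\mathbf c^{(k)}$ is

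$$2\langle\mathbf r_{k+1}-\mathbf r_k,\mathbf a+\mathbf r_k\rangle=\kappa_k(1-\kappa_k)-\kappa_{k+1}=0.$$

This proves the claim. Thus $\varphi(\mathbf c^{(n)})=\kappa_n-\kappa_n^2/2\sim1/n$.

On each plane $\varphi$ is strictly convex, because $\mathbf a+\mathbf r_k$ and $\mathbf b_k$ are independent. The first $n$ iterates are therefore continuous in $\delta$ at $0$. For small $\delta>0$, they and their gradient steps remain positive. By (P1) and (P2) with $\mathbf t=\mathbf 0$, they are the *i*-LET iterates.

*2) The constant $2/\tau$.* Let $\mathbf c=(x,z,b_0,\dots,b_{n-1})$, $\zeta=\delta z$, $b_j=\delta v_j$ and $\mathbf c^\star=(1,0,\dots,0)$. Take

$$\varphi=(x+\zeta-1)^2+\zeta+\delta^2\zeta^2+\sum_j(\delta b_j+\delta^2b_j^2).$$

Define $\mathbf c^{(k+1)}$ as the multiple of $(\mathbf c^{(k)}-\gamma\nabla\varphi(\mathbf c^{(k)}))_+$ that minimizes $\varphi$. In the variables $(x,\zeta,v)$, this map extends continuously to $\delta=0$ along the trajectory below. There it consists of

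$$x\mapsto x+2\gamma(1-x-\zeta),\qquad\zeta\mapsto\zeta,\qquad v_j\mapsto(v_j-\gamma)_+,$$

followed by the rescaling that minimizes $(x+\zeta-1)^2+\zeta$.

Start from $(x,\zeta)=(0,\frac12)$, and let $\kappa_k=\zeta_k/(x_k+\zeta_k)$. At $\delta=0$, induction gives

$$x_k+\zeta_k=1-\frac{\kappa_k}2,\qquad\frac1{\kappa_{k+1}}=\frac1{\kappa_k}+\frac\gamma{1-\kappa_k/2}.$$

Consequently $\varphi(\mathbf c^{(n)})=\kappa_n-\kappa_n^2/4\sim1/(\gamma n)$, and

$$\langle\nabla\varphi(\mathbf c^{(k+1)}),\mathbf c^{(k)}\rangle=(1-\kappa_k/2)(\kappa_k-\kappa_{k+1})>0.\tag{11}$$

At $\delta=0$, the $v_j$ do not affect $x$, $\zeta$ or the rescaling factors, which are positive. Solving backwards, we choose the initial value of $v_k$ so that it equals $\gamma/2$ at iteration $k$.

For small $\delta>0$, the coordinate $b_k$ is then positive in $\mathbf c^{(k)}$ and zero in $\mathbf c^{(k+1)}$, and (11) remains positive. Subtracting a suitable positive multiplier on this coordinate makes $\nabla\varphi(\mathbf c^{(k+1)})$ orthogonal to $\mathbf c^{(k)}$, and keeps it orthogonal to $\mathbf c^{(k+1)}$. By (P1) these two vectors span $V_k$, so (P2) shows that the sequence is the *i*-LET run.

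*3) Scaling.* Replacing $(\mathbf A,\mathbf y,\lambda,\tau)$ by $(t\mathbf A,t\mathbf y,t^2\lambda,\tau/t^2)$ preserves the iterates and multiplies $J$ by $t^2$. Apply this with $t^2=L'<L$ to both families, run with step-size $\tau L'$. For small $\delta$, the resulting problems satisfy $\|\mathbf A\|^2\le L$. Letting $\delta\to0$ for each $n$ gives $\liminf nW_n\ge\max(L',2/\tau)$, and it remains to let $L'\to L$. ■
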